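# THE BIAS OF BiGAP-PD WITHOUT CONDITIONING: A SHARP RATE AND A SUPERPOLYNOMIAL OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-function methods for bilevel optimization (BLO) with a constrained lower level (LL) differentiate a Lagrangian at an approximate primal–dual pair. For strictly feasible submodular LLs with zero duality gap, BiGAP-PD obtains this pair from $K$ submodular function minimization (SFM) calls. Its smoothed gradient has bias $\mathcal O(K^{-1/2})$ under a conditioning assumption that excludes kinks of the value functions. We drop that assumption and keep the method and its dual stepsize. When the data have Lipschitz gradients and the constraints do not involve the upper-level (UL) variable, the worst-case bias is $\Theta(K^{-1/4})$. With Lipschitz gradients and a fixed number $m$ of coupled constraints, it is $\mathcal O(K^{-1/(4m+10)})$. Our main result is that, with coupled constraints, no fixed power of $K$ is attainable with a polynomial prefactor. For every large $K$ we construct an instance that is modular in the LL variable and affine in a scalar UL variable, with dimensions and coefficients at most $2^{\mathcal O(\sqrt{\log K})}$. Its true gradient is $1$, while the expected direction of BiGAP-PD is at most $-1$. The lower bounds concern uniform guarantees for this method and do not apply to all algorithms.

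## 1 INTRODUCTION

In BLO, a leader chooses a design and pays for the follower's optimal reaction to it. Anonymous (2027) treats a continuous design $x\in\mathcal X\subset\mathbb R^p$ and a binary reaction $y\in\mathcal Y=\{0,1\}^d$ subject to $m$ constraints:

$$\min_{x\in\mathcal X}\ \phi(x):=\min_{y\in\mathcal Y^\star(x)}f(x,y),\qquad \mathcal Y^\star(x):=\arg\min_{y\in\mathcal Y}\{g(x,y):c(x,y)\le0\}.\tag{1}$$

Its algorithm, BiGAP-PD, descends the average $p_\gamma^\varrho$, over balls of radius $\varrho$, of the penalty

$$p_\gamma:=V_{f+\gamma g}-\gamma V_g,\qquad V_h(x):=\min_{y\in\mathcal Y}\{h(x,y):c(x,y)\le0\}.\tag{2}$$

Each gradient of $V_h$ is estimated by $K$ steps of dual ascent, at one SFM call per step. A bias bound of $\mathcal O(K^{-1/2})$ then gives $\mathcal O(\varepsilon^{-6})$ calls for $\varepsilon$-stationarity.

That bound rests on Assumption 4 of Anonymous (2027), which asks the active systems of all saddle points to be uniformly well conditioned. The assumption has two drawbacks. The first is **T1) exclusion of kinks:** as its authors observe, it makes $V_h$ differentiable and can fail at an ordinary switch of the response. The second is **T2) an uncontrolled constant:** the bias bound involves the conditioning constant in addition to the dimensions and magnitudes of the data. Random queries almost surely miss every kink, so one might expect smoothing to make the assumption unnecessary.

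**(Q)** *Does randomized smoothing give BiGAP-PD a polynomial guarantee without conditioning?*

The answer depends on whether the constraints involve $x$.

**C1) Convergence without conditioning.** For data with Lipschitz gradients, Section 3 proves that $\mathcal O(\varepsilon^{-8})$ SFM calls suffice if $c$ is independent of $x$. For any fixed number $m$ of coupled constraints, $\mathcal O(\varepsilon^{-4m-14})$ calls suffice. Response switches are allowed.

**C2) A matching bias bound.** Section 4 shows that the bias $K^{-1/4}$ behind the first result is attained with one constraint and five binary variables. If only first derivatives are bounded, no uniform decay holds.

**C3) A superpolynomial obstruction.** Section 5 gives, for every large $K$, an affine coupled instance with dimensions and coefficients $K^{o(1)}$ on which the expected direction has the wrong sign. No bias bound of the form $\mathrm{poly}(\text{dimensions, magnitudes})\cdot K^{-a}$ holds for any $a>0$.

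| Additional regularity | Constraints | Upper bound on bias | Lower bound on bias |
|---|---|---|---|
| Conditioning (Anonymous, 2027) | Coupled | $\mathcal O(K^{-1/2})$ | |
| None | One, independent of $x$ | $\mathcal O(1)$ | $\Omega(1)$ |
| Lipschitz gradients | Independent of $x$ | $\mathcal O(K^{-1/4})$ | $\Omega(K^{-1/4})$ |
| Lipschitz gradients | Coupled, $m$ fixed | $\mathcal O(K^{-1/(4m+10)})$ | $\Omega(K^{-1/4})$ |
| Affine in $x$ | Coupled, scale $K^{o(1)}$ | | $2$ |

Table 1: Worst-case bias of BiGAP-PD under Assumptions 1–3 below. Hard instances depend on $K$.

**Related work.** The envelope formula along exact saddle points is due to Milgrom & Segal (2002). We study its stability when the saddle points are approximate. Rates for the averaged iterates of dual subgradient methods control values and feasibility (Nedić & Ozdaglar, 2009), which need not control derivatives in a parameter. Our argument for constraints independent of $x$ follows the usual reasoning for inexact oracles (Devolder et al., 2014). Continuous BLO with coupled constraints is commonly analyzed under constraint qualifications (Jiang et al., 2024), whose nature is examined by Jiang et al. (2026). Oracle lower bounds for nonsmooth stationarity (Kornowski, 2026) count gradient evaluations, whereas we study the accuracy of each evaluation.

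Our affine instance composes triangle waves, as in Telgarsky (2016), using a standard relaxation of disjunctions. A single parameter is known to produce very many breakpoints (Carstensen, 1983) and hard bilevel programs (Sugishita & Carvalho, 2025). We need an additional property: superpolynomially many slope changes of unit size, enforced by linear inequalities whose errors are amplified only polynomially.

**Notation.** Norms are Euclidean unless marked, and $[\cdot]_+$ is the componentwise positive part. A bar denotes an average over $k=0,\dots,K-1$. We write $\mathcal X^\varrho$ for the closed $\varrho$-neighborhood of $\mathcal X$. Stationarity is measured by $\mathcal G_\eta(x):=\eta^{-1}(x-\Pi_{\mathcal X}(x-\eta\nabla p_\gamma^\varrho(x)))$.

## 2 THE PRIMAL–DUAL DIRECTION

We keep the first three assumptions of Anonymous (2027).

**Assumption 1 (Regularity).** *The set $\mathcal X$ is compact and convex. The functions $f,g,c$ are $C^1$ in $x$, with bounded values and derivatives, on a convex open set $U$. For some $\varrho_0>\varrho$, the set $U$ contains $\mathcal X^{\varrho'}$ for every $\varrho'<\varrho_0$.*

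**Assumption 2 (Submodularity).** *For $x\in U$, the functions $g$, $f+\gamma g$ and all components of $c$ are submodular in $y$.*

**Assumption 3 (Exact duality and strict feasibility).** *There is $\sigma>0$ such that each $x\in\mathcal X^\varrho$ has a label with $c(x,y)\le-\sigma\mathbf 1$. For $h\in\{g,f+\gamma g\}$, the dual function $d_h(x,\nu):=\min_y\{h(x,y)+\nu^\top c(x,y)\}$ attains the value $V_h(x)$ at some $\nu\ge0$.*

For a distribution $a$ on $\mathcal Y$, put $L_h(x,a,\nu):=\sum_ya_y(h(x,y)+\nu^\top c(x,y))$. At a query $x$, the inner routine iterates

$$y^k\in\arg\min_y\{h(x,y)+(\nu^k)^\top c(x,y)\},\qquad \nu^{k+1}=[\nu^k+\theta c(x,y^k)]_+.\tag{3}$$

It returns $\widehat G_h:=\nabla_xL_h(x,\bar a,\bar\nu)$, where $\bar a$ is the empirical distribution of the labels. For each $h$, the first call starts at zero and each later call starts at the previous final multiplier. The prescribed stepsize is

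$$\theta=\frac{R_h\sqrt m}{C\sqrt K},\qquad R_g=\frac{\Delta_g+2\varrho L_g}{\sigma},\qquad R_{f+\gamma g}=\frac{\Delta_f+2\varrho L_f}{\sigma}+\gamma R_g.\tag{4}$$

Here $C=\sup_{\mathcal X^\varrho\times\mathcal Y}\|c\|$, the numbers $\Delta_f,\Delta_g$ are ranges on $\mathcal X\times\mathcal Y$, and $L_f,L_g,L_c$ bound the first derivatives. We omit the trivial cases $C=0$ and $R_h=0$.

The outer loop averages $\widehat G:=\widehat G_{f+\gamma g}-\gamma\widehat G_g$ over $M$ uniform queries in $B(x^t,\varrho)$ and takes a projected step with stepsize $\eta$. It outputs one of its $T$ iterates uniformly at random. The **bias** is the supremum, over $x\in\mathcal X$ and reachable incoming states, of

$$\big\|\mathbb E_{z\sim\mathrm{Unif}(B(x,\varrho))}\widehat G(z)-\nabla p_\gamma^\varrho(x)\big\|.$$

The **scale** of an instance is the largest of $p,d,m,\gamma,\sigma,1/\sigma,1/\varrho,1/(\varrho_0-\varrho)$, the diameter of $\mathcal X$, and the suprema of the norms of $f,g,c$ and their first derivatives on $U\times\mathcal Y$. All results hold for every measurable tie-breaking rule in (3).

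## 3 CONVERGENCE WITHOUT CONDITIONING

Smoothness of the individual branches can replace conditioning. It places no restriction on response switches.

**Theorem 1 (Bias with Lipschitz gradients).** *Suppose Assumptions 1–3 hold and the $x$-derivatives of $f,g,c$ are $\ell_0$-Lipschitz on $U$.*

*(i) If $c$ is independent of $x$, the bias is $\mathcal O(K^{-1/4})$.*

*(ii) In general, the bias is $\mathcal O(K^{-1/(4m+10)})$.*

*The constants depend only on $\ell_0$ and the quantities other than $d$ that define the scale. In (i) this dependence is polynomial.*

Appendix A contains the proof. Anonymous (2027, inequality (RATE)) shows that if $\|\widehat G\|\le B$, the gradient $\nabla p^\varrho_\gamma$ is $H$-Lipschitz and $\eta=1/(2H)$, then

$$\mathbb E\|\mathcal G_\eta(x^{\rm out})\|^2\le\frac{8H(\Delta+\varrho L_\gamma)}T+\frac{12B^2}M+12\,(\text{bias})^2.$$

Here $\Delta$ is the initial gap of $p_\gamma$ on $\mathcal X^\varrho$ and $L_\gamma$ is a Lipschitz bound for $p_\gamma$. Conditioning enters that proof only through the bias. Taking $T,M=\mathcal O(\varepsilon^{-2})$ gives the following.

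**Corollary 1 (SFM complexity).** *BiGAP-PD attains $\mathbb E\|\mathcal G_\eta(x^{\rm out})\|^2\le\varepsilon^2$ with $\mathcal O(\varepsilon^{-8})$ SFM calls under Theorem 1(i), and with $\mathcal O(\varepsilon^{-4m-14})$ calls under Theorem 1(ii).*

## 4 A LOOP THAT REVERSES THE GRADIENT

All hard instances have $p=1$, $\mathcal X=[\frac14,\frac12]$, $U=(0,\frac34)$, $\varrho=\frac18$ and $\gamma=1$.

**Definition 1 (Reversal).** An instance is *$\alpha$-reversing at budget $K$* if it satisfies Assumptions 1–3, has $\phi(x)=p_\gamma(x)=\alpha x$ on $\mathcal X^\varrho$, and has $\mathbb E\widehat G\le-\alpha$ at every $x\in\mathcal X$ from every reachable state.

Such an instance has bias at least $2\alpha$. Additional outer iterations do not repair it.

**Proposition 1 (Stationarity floor).** *Consider an $\alpha$-reversing instance with $|\widehat G|\le B$. Start at $x^1=\frac12$ and suppose $\eta(\alpha+B^2/(\alpha M))\le\frac18$. Then, for every $T$ and every reference stepsize $\eta'\le1/(8\alpha)$,*

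$$\mathbb E|\mathcal G_{\eta'}(x^{\rm out})|^2\ge\alpha^2/2.$$

Both parameter choices of Anonymous (2027, Theorem 2 and Corollary 3) meet these conditions when $\varepsilon\le\alpha$ and $H\ge L_\gamma/\varrho$.

**Theorem 2 (One constraint).** *There are absolute constants $K_0,S_0$ such that every $K\ge K_0$ admits the following two instances. Both have $m=1$, $d=5$, scale at most $S_0$, data modular in $y$, and $c$ independent of $x$.*

*(i) The first is $1$-reversing at budget $K$.*

*(ii) The second is $(K^{-1/4}/12)$-reversing at budget $K$, and its second derivatives are bounded by $S_0$.*

Both statements are proved in Appendix B. Part (ii) matches Theorem 1(i). Among budgets $K\ge K_0$, a uniform $\varepsilon$-stationarity guarantee with the outer parameters of Proposition 1 therefore requires $K=\Omega(\varepsilon^{-4})$.

In these instances, the inner routine moves a scalar multiplier $w$ down a multiple of

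$$F_{b,\kappa}(w):=|w-b|+\mathrm{dist}(w,[b+\kappa-1,\,b+\kappa]),\qquad b\in[1,5],\ \kappa\in[0,1].\tag{5}$$

The minimum is always zero. The multiplier travels twice as fast outside the interval as inside it, and the averaged labels record the travel times. As $x$ increases, $(b,\kappa)$ runs repeatedly around a loop. The estimated derivative of the minimum has a positive integral over each circuit, whatever the warm start. Many short circuits produce a large bias.

## 5 EXTENSION: AFFINE COUPLED CONSTRAINTS

Theorem 2(i) puts a rapid oscillation directly into the data. With coupled constraints, affine data can make the multipliers compute that oscillation.

**Theorem 3 (Superpolynomial obstruction).** *There are absolute constants $K_0,C_0$ such that every $K\ge K_0$ admits a $1$-reversing instance at budget $K$ with the following properties.*

*(i) The functions $f,g,c$ are affine in $x$ for each $y$ and modular in $y$ for each $x$.*

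*(ii) The scale is at most $2^{C_0\sqrt{\log_2K}}$.*

Thus, for a given scale $S$, every budget $K_0\le K\le S^{(\log_2S)/C_0^2}$ has bias at least $2$ on some affine instance. By Proposition 1, constant-accuracy stationarity fails on that instance for the outer parameters stated there.

The main ingredient is a linear system for a triangle wave. Fix integers $q\ge2$ and $J\ge1$, and put

$$T_k(z):=\mathrm{dist}(z,2q^{-k}\mathbb Z),\qquad t_{k,i}:=iq^{-k-1},\qquad\delta:=q^{-J}.$$

For $z\in[0,1]$, we have $T_0(z)=z$ and $T_{k+1}(z)=T_{k+1}(T_k(z))$. For $0\le i<q$, write $T_{k+1}(s)=(-1)^is+\beta_{k,i}$ on $[t_{k,i},t_{k,i+1}]$. Then $|\beta_{k,i}|\le1$.

Introduce nonnegative *selector* variables $v_{k,i}$ for $0\le k<J$ and $0\le i\le q$. A *symbol* is a selector or the constant $1$. For each symbol $v$ and each $0\le k\le J$, introduce a nonnegative variable $\langle v\rangle_k$, intended to equal $vT_k(z)$. Define the affine expressions

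$$D^+_{k,i}:=\langle v_{k,i}\rangle_k-t_{k,i}v_{k,i},\qquad D^-_{k,i}:=D^+_{k,i}-\langle1\rangle_k+t_{k,i}.$$

For all symbols $v$ and all $k<J$, impose

$$\pm(\langle v\rangle_0-zv)\le0,\tag{6a}$$

$$D^+_{k,i}\ge0,\quad D^-_{k,i}\ge0\qquad(0\le i\le q),\tag{6b}$$

$$\pm\big(\langle v\rangle_{k+1}-(-1)^i\langle v\rangle_k-\beta_{k,i}v\big)\le2(D^-_{k,i}+D^+_{k,i+1})\qquad(0\le i<q),\tag{6c}$$

$$\text{every variable is at most }1.\tag{6d}$$

The system has $\mathcal O(J^2q^2)$ variables and inequalities. Every coefficient of a variable has absolute value at most $3$. The input $z$ occurs only in (6a).

**Proposition 2 (Stable triangle wave).** *Let $z\in[0,1]$.*

*(i) The assignment $v^\star_{k,i}=\mathbf 1\{T_k(z)>t_{k,i}\}$, $\langle v\rangle_k^\star=v^\star T_k(z)$ solves (6).*

*(ii) If a nonnegative assignment violates each inequality by at most $e$, then $|\langle1\rangle_J-T_J(z)|\le10^Je$.*

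*(iii) If in addition $\mathrm{dist}(z,\delta\mathbb Z)\ge\tau>0$, then every selector satisfies $|v-v^\star|\le3\cdot10^Je/\tau$.*

Appendix C proves Proposition 2 and Theorem 3. Each level multiplies the number of teeth by $q$ and the error by a constant independent of $q$. Taking $q=2^J$ gives $2^{J^2}$ linear pieces with size and error amplification $2^{\mathcal O(J)}$.

## 6 CONCLUSIONS AND FUTURE WORK

For data with Lipschitz gradients and constraints independent of $x$, removing conditioning changes the worst-case inner budget of BiGAP-PD to order $\varepsilon^{-4}$. With coupled constraints, even affine modular data admit no polynomial bias guarantee.

The obstruction belongs to the direction $\widehat G$ with stepsize (4). The dual values $d_h(x,\bar\nu)$ remain accurate to $\mathcal O(K^{-1/2})$ by (7) below, so the value-based estimator of Flaxman et al. (2005) has bias $\mathcal O(pK^{-1/2}/\varrho)$ without conditioning. Our hard instances also depend on $K$, so they do not determine the asymptotic rate on a fixed instance. The best exponent for a fixed number of coupled constraints remains open, as does the possibility of an exponential version of Theorem 3.

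## A PROOF OF THEOREM 1

We use the standard regret bound (Zinkevich, 2003). Suppose $u^{k+1}=[u^k-\theta\nabla\Theta_k]_+$ for affine functions $\Theta_k$ with gradient norms at most $\Gamma$. Then, for every $u'\ge0$,

$$\frac1K\sum_k\big(\Theta_k(u^k)-\Theta_k(u')\big)\le\frac{\|u^0-u'\|^2}{2\theta K}+\frac{\theta\Gamma^2}2.\tag{REG}$$

### A.1 A two-point inequality

It suffices to treat each $h$ separately, so we drop the subscript. By Lemmas 2 and 3 of Anonymous (2027), which do not use conditioning, all generated multipliers and all optimal multipliers lie in

$$\mathcal N:=\{\nu\ge0:\|\nu\|\le\widetilde R\},\qquad\widetilde R:=R_h\big(1+\sqrt m+\sqrt mC/(2\sigma)\big).$$

Extend $V$ to $U$ by $V(x)=\max_{\nu\in\mathcal N}d(x,\nu)$. This function is Lipschitz. For $\nu\in\mathcal N$, the gradient of $L(\cdot,a,\nu)$ is Lipschitz with constant $\ell:=(1+\gamma+\widetilde R)\ell_0$.

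Call $(a,\nu)$ a *$\zeta$-saddle at $x$* if $\nu\in\mathcal N$ and $L(x,a,\nu')\le d(x,\nu)+\zeta$ for all $\nu'\in\mathcal N$. Exact saddles exist by the minimax theorem. By (REG) and concavity of $d(x,\cdot)$, the output $(\bar a,\bar\nu)$ is a $\zeta$-saddle with

$$\zeta=\frac{2\widetilde R^2}{\theta K}+\frac{\theta C^2}2=\mathcal O(K^{-1/2}).\tag{7}$$

Every $\zeta$-saddle satisfies $d(x,\nu)\ge V(x)-\zeta$ and $L(x,a,\nu')\le V(x)+\zeta$ on $\mathcal N$.

Let $(a,\nu)$ and $(a',\nu')$ be $\zeta$-saddles at $x$ and $x'$, and put $G=\nabla_xL(x,a,\nu)$. We have $V(x')-\zeta\le L(x',a,\nu')$. Expanding the right side around $x$ gives

$$V(x')-V(x)\le2\zeta+\langle G,x'-x\rangle+L_c\|\nu'-\nu\|\|x'-x\|+\tfrac\ell2\|x'-x\|^2.\tag{8}$$

### A.2 Constraints independent of $x$

Here $L_c=0$. Fix a unit vector $e$ and $0<t<\varrho_0-\varrho$. Apply (8) to $z$ and $z+te$, and average over $z\in B(x,\varrho)$:

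$$V^\varrho(x+te)-V^\varrho(x)\le2\zeta+t\langle\mathbb EG,e\rangle+\ell t^2/2.$$

The gradient of the ball average $V^\varrho$ is Lipschitz with constant $H'=\mathcal O(\sqrt p\,\mathrm{Lip}(V)/\varrho)$ (Lin et al., 2022). Hence

$$\langle\nabla V^\varrho(x)-\mathbb EG,e\rangle\le2\zeta/t+(\ell+H')t/2.$$

Taking $t=\min\{\sqrt\zeta,(\varrho_0-\varrho)/2\}$ and maximizing over $e$ proves (i).

### A.3 Coupled constraints

Fix a unit vector $e$ and a chord $I$ of $B(x,\varrho)$ parallel to $e$, parametrized by arclength $s$. Let $\nu(s)$ be the averaged multiplier returned at $s$, and $G(s)$ the component of the returned direction along $e$. Choose an exact saddle at each $s$ and define $\nu^\star(s)$ and $G^\star(s)$ in the same way.

First, $G^\star=V'$ almost everywhere on $I$. To see this, partition $\mathcal N$ into finitely many sets of diameter at most $\epsilon$, and classify $s$ by the set containing $\nu^\star(s)$. In any subset of the line, all but countably many points are limit points of that subset from both sides. At such a point where $V'$ exists, (8) with $\zeta=0$ gives $|V'-G^\star|\le L_c\epsilon$. Let $\epsilon\to0$ along a sequence.

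Next, for $\epsilon\le1$, classify $s$ by the grid cube of side $\epsilon$ containing

$$(s,\nu(s),\nu^\star(s),G(s),G^\star(s))\in\mathbb R^{2m+3}.$$

There are $\mathcal O(\epsilon^{-2m-3})$ classes. Suppose one contains points $s<t$ with $t-s>\zeta/\epsilon$. Applying (8) in both orders shows that the secant slope of $V$ on $[s,t]$ is within $\mathcal O(\epsilon)$ of $G(s)$. The same argument applies to $G^\star(s)$. Thus $|G-G^\star|=\mathcal O(\epsilon)$ throughout that class.

Every other class lies in an interval of length $\zeta/\epsilon$. Since $G$ and $V'$ are bounded,

$$\int_I|G-V'|=\mathcal O(\epsilon+\zeta\epsilon^{-2m-4}).$$

For $\zeta\le1$, take $\epsilon=\zeta^{1/(2m+5)}$, integrate over the parallel chords, and maximize over $e$. For $\zeta>1$, boundedness suffices. This proves (ii). □

## B PROOFS FOR ONE CONSTRAINT

### B.1 From inequalities to a bilevel instance

**Lemma 1 (Embedding).** *Let $\lambda_j(x,\nu)=-h_j(x)-\nu^\top c_j(x)$ for $j=1,\dots,n$, with $h_j,c_j$ smooth on $[0,\frac34]$. Suppose that for every $x\in\mathcal X^\varrho$, some $\nu\ge0$ with $\|\nu\|_1<N$ satisfies all inequalities $\lambda_j(x,\nu)\le0$. Let $0<\alpha\le1$. For suitable $\sigma$ and $A$, the instance*

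$$g=\sum_{j=0}^ny_j,\qquad f=\alpha x+Ay_0+\sum_{j=1}^ny_jh_j(x)-g,\qquad c=\sum_{j=1}^ny_jc_j(x)-\sigma y_0\mathbf 1$$

*satisfies Assumptions 1–3 and has $\phi=p_\gamma=\alpha x$. Its scale is polynomial in $n,m,N$ and bounds on $h_j,c_j$ and their first derivatives.*

*While $\|\nu^k\|_1<N$, the run for $f+g$ is projected subgradient descent on $\sum_j[\lambda_j]_+$ with stepsize $K^{-1/2}$, and*

$$\widehat G(x)=\alpha-Q(x),\qquad Q(x):=\sum_{j=1}^n\bar y_j\,\partial_x\lambda_j(x,\bar\nu).$$

*Proof.* All data are modular. The label with only $y_0=1$ is strictly feasible with margin $\sigma$. The label $0$ is feasible and uniquely minimizes $g$. Thus $\phi=\alpha x$, the zero multiplier is optimal for $g$, and the run for $g$ stays at zero and returns $\widehat G_g=0$.

For $h=f+g$,

$$d_h(x,\nu)=\alpha x-\sum_j[\lambda_j(x,\nu)]_+-[\sigma\|\nu\|_1-A]_+.$$

If $A\ge\sigma N$, the assumed solution attains $\alpha x=h(x,0)$. This proves exact duality and $p_\gamma=\alpha x$. While $\|\nu\|_1<N$, a minimizing label has $y_0=0$, has $y_j=1$ when $\lambda_j>0$, and has $y_j=0$ when $\lambda_j<0$. This gives the dynamics and the formula for $\widehat G$.

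It remains to set the stepsize. We have $R_{f+g}\le(A+A')/\sigma$, where $A'\ge0$ is polynomially bounded and independent of $A$ and $\sigma$. Put $\sigma=N+A'+1$. At $A=\sigma N$,

$$R_{f+g}\le N+1\le\sigma\le C/\sqrt m.$$

The number $C$ does not depend on $A$, while $R_{f+g}$ is continuous and unbounded in $A$. Increase $A$ until $R_{f+g}=C/\sqrt m$. Then (4) gives $\theta=K^{-1/2}$, and $A\le\Delta_f+1\le\sigma C+1$ is polynomially bounded. □

### B.2 The scalar dynamics

Put $\psi(z):=[z]_+-[-1-z]_+$. All implied constants in this subsection are absolute, and $\xi$ is below a sufficiently small absolute constant.

**Lemma 2 (Averaged labels).** *Let $b\in[1,5]$, $\kappa\in[0,1]$, $w^0\in[0,6]$ and $K\ge1/\xi$. Let $\hat b_k,\hat\kappa_k$ be real numbers whose errors $\epsilon_k:=|\hat b_k-b|+|\hat\kappa_k-\kappa|$ have average at most $\xi$. Let $s_1^k,s_2^k$ be subgradients at $w^k$ of the two terms of $F_{\hat b_k,\hat\kappa_k}$, and let*

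$$w^{k+1}=\big[w^k-\tfrac6K(s_1^k+s_2^k)\big]_+.$$

*Then $w^k\le18$ for all $k\le K$, $w^K\in[0,6]$, and*

$$6(\bar s_1+\bar s_2)=w^0-b+\mathcal O(\sqrt\xi).$$

*If $50\sqrt\xi<\kappa<1-50\sqrt\xi$, then also*

$$6\bar s_2=\tfrac12\psi(w^0-b-\kappa)+\mathcal O(\sqrt\xi).$$

*Proof.* Each step has length at most $12/K$, so $w^k\le18$. Write $F=F_{b,\kappa}$. Let $W(t)$, $t\in[0,1]$, solve $W'\in-6\partial F(W)$ with $W(0)=w^0$. It moves toward $b$ at speed $12$ outside $[b+\kappa-1,b+\kappa]$ and at speed $6$ inside. It reaches $b$ by time $5/6$ and stays there.

Put $W_k=W(k/K)$, $g_k=s_1^k+s_2^k$ and $g_k^\circ=K(W_k-W_{k+1})/6$. The functions $F$ and $F_{\hat b_k,\hat\kappa_k}$ differ by at most $2\epsilon_k$. The number $g_k^\circ$ averages subgradients of the $2$-Lipschitz function $F$ at points within $12/K$ of $W_k$. Therefore

$$g_k(w^k-W_k)\ge F(w^k)-F(W_k)-4\epsilon_k,\qquad g_k^\circ(W_k-w^k)\ge F(W_k)-F(w^k)-48/K.$$

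Adding these inequalities and using nonexpansiveness of the projection gives

$$(w^{k+1}-W_{k+1})^2\le(w^k-W_k)^2+\frac{48\epsilon_k}K+\frac{1152}{K^2}.$$

Hence $|w^k-W_k|\le35\sqrt\xi$ for all $k$. In particular, $w^K=b+\mathcal O(\sqrt\xi)$ lies in $[0,6]$.

The projection acts only if $w^k<12/K$ and $g_k>0$. This forces $\epsilon_k>\frac12$, since otherwise $\hat b_k>w^k$ and $s_1^k=-1$. There are at most $2\xi K$ such steps, so their total correction is $\mathcal O(\xi)$. Telescoping the updates gives the first formula.

Let $\chi(t)$ be $1$, $0$ or $-1$ according as $W(t)$ is above, in or below the interval. Then $\int_0^1\chi=\psi(w^0-b-\kappa)/12$. For $t\in[k/K,(k+1)/K)$, we have $s_2^k=\chi(t)$ unless $\epsilon_k>\sqrt\xi$ or $W(t)$ is within $48\sqrt\xi$ of an endpoint. The first exception occupies time at most $\sqrt\xi$. Under the condition on $\kappa$, the second occurs only while $W$ moves, and occupies time $\mathcal O(\sqrt\xi)$. This gives the second formula. □

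We use two loops of period $2\delta$. With $T(x)=\mathrm{dist}(x,2\delta\mathbb Z)$, they are

$$b(x)=3+2\sin(\pi x/\delta),\qquad\kappa(x)=\tfrac12(1-\cos(\pi x/\delta)),\tag{9}$$

$$b(x)=1+4T(x+\delta/2)/\delta,\qquad\kappa(x)=T(x)/\delta.\tag{10}$$

**Lemma 3 (Gain per circuit).** *Fix $w^0\in[0,6]$ and either loop, with $\delta\le\frac18$ a power of two. Let $x$ be uniform on an interval of length $\frac14$. Suppose that at every $x$ the hypotheses of Lemma 2 hold for $b(x),\kappa(x)$. Define*

$$P(x):=-6\big[(\bar s_1+\bar s_2)b'(x)+\bar s_2\kappa'(x)\big].$$

*There is an absolute constant $\xi_0>0$ such that $\xi\le\xi_0$ implies $\mathbb EP\ge1/(6\delta)$.*

*Proof.* Both derivatives are $\mathcal O(1/\delta)$, and the condition on $\kappa$ in Lemma 2 fails on a fraction $\mathcal O(\xi^{1/4})$ of each period. Over one period,

$$\int P\,dx=-\oint(w^0-b)\,db-\frac12\oint\psi(w^0-b-\kappa)\,d\kappa+\mathcal O(\xi^{1/4}).$$

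The first integral vanishes. Write $b=b_+(\kappa)\ge3$ while $\kappa$ rises and $b=b_-(\kappa)\le3$ while it falls. The function $\psi$ has slope one outside an interval of length one, on which it is constant. So the second term equals

$$\frac12\int_0^1\big[\psi(w^0-b_--\kappa)-\psi(w^0-b_+-\kappa)\big]d\kappa\ \ge\ \frac12\int_0^1(b_+-b_--1)\,d\kappa.$$

The enclosed area $\int_0^1(b_+-b_-)\,d\kappa$ is $\pi$ for (9) and $2$ for (10). Thus $\int P\ge\frac12-\mathcal O(\xi^{1/4})\ge\frac13$. The sampling interval consists of whole periods of length $2\delta$. □

### B.3 Proof of Theorem 2

Use the loop (9), the multiplier $\nu=w$ and the weight $\omega=6/\sqrt K$. Apply Lemma 1 with $N=19$ to

$$\omega(w-b),\qquad\omega(b-w),\qquad\omega(w-b-\kappa),\qquad\omega(b+\kappa-1-w).\tag{11}$$

All four are nonpositive at $w=b(x)$. Their coefficients of $w$ do not depend on $x$, so neither does $c$.

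With $s_1=y_1-y_2$ and $s_2=y_3-y_4$, the dynamics are those of Lemma 2 with zero estimation errors, because $\theta\omega=6/K$. For $K\ge1/\xi_0$, every call starts and ends in $[0,6]$ and stays below $N$. Moreover $Q=(\omega/6)P$. The incoming multiplier is fixed before the query is drawn, so Lemma 3 gives

$$\mathbb EQ\ge\frac1{6\delta\sqrt K}.$$

For (i), take the largest power of two $\delta\le1/(12\sqrt K)$ and $\alpha=1$. Then $\mathbb EQ\ge2$, and the first derivatives of (11) in $x$ are $\mathcal O(\omega/\delta)=\mathcal O(1)$.

For (ii), take the largest power of two $\delta\le K^{-1/4}$ and $\alpha=K^{-1/4}/12$. Then $\mathbb EQ\ge2\alpha$, and the second derivatives are $\mathcal O(\omega/\delta^2)=\mathcal O(1)$. In both cases $\mathbb E\widehat G\le-\alpha$. □

### B.4 Proof of Proposition 1

Let $D_t=\frac12-x^t$. The batch direction is at most $-\alpha+Z_t$, where $Z_t$ averages $M$ martingale differences. Its conditional mean is zero and its conditional second moment is at most $B^2/M$. Since $0\le D_{t+1}\le[D_t-\eta\alpha+\eta Z_t]_+$,

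$$\mathbb ED_{t+1}^2\le\mathbb ED_t^2-2\eta\alpha\,\mathbb ED_t+\eta^2(\alpha^2+B^2/M).$$

Summing from $D_1=0$ gives $T^{-1}\sum_t\mathbb ED_t\le\frac1{16}$. Hence $x^{\rm out}>\frac38$ with probability at least $\frac12$. At such points, $\mathcal G_{\eta'}=\alpha$. □

## C PROOFS FOR THE AFFINE INSTANCE

### C.1 Proof of Proposition 2

(i) Under the stated assignment, $D^\pm_{k,i}=[\pm(T_k(z)-t_{k,i})]_+$. The right side of (6c) is twice the distance from $T_k(z)$ to $[t_{k,i},t_{k,i+1}]$. The functions $T_{k+1}(s)$ and $(-1)^is+\beta_{k,i}$ are $1$-Lipschitz and agree on that interval. Since $v^\star\in\{0,1\}$, inequality (6c) follows. The other inequalities are immediate.

(ii) Let $E_k=\max_v|\langle v\rangle_k-vT_k(z)|$, where the maximum is over all symbols at their assigned values. Then $E_0\le e$. Write $T=T_k(z)$. For every $i$,

$$D^+_{k,i}\le v_{k,i}(T-t_{k,i})+E_k,\qquad D^-_{k,i}\le(v_{k,i}-1)(T-t_{k,i})+2E_k.\tag{12}$$

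Choose $i$ with $T\in[t_{k,i},t_{k,i+1}]$. Since $0\le v\le1+e$, (12) gives $D^+_{k,i+1}\le E_k$ and $D^-_{k,i}\le e+2E_k$. Inequality (6c) for this $i$ yields

$$E_{k+1}\le E_k+2(3E_k+e)+e=7E_k+3e.$$

By induction, $E_k\le10^ke$.

(iii) The number $T$ differs from $z$ or $-z$ by a multiple of $\delta$, so $|T-t_{k,i}|\ge\tau$. If $T<t_{k,i}$, then (6b) and (12) give $v_{k,i}\le(e+E_k)/\tau$. If $T>t_{k,i}$, they give $1-v_{k,i}\le(e+2E_k)/\tau$, while (6d) gives $v_{k,i}-1\le e\le e/\tau$. □

### C.2 Proof of Theorem 3

**Parameters.** Put $r=\lceil\sqrt{\log_2K}\rceil$ and $q=2^r$. Let $n=\mathcal O(r^2q^2)$ bound the numbers of variables, symbols and inequalities in two copies of (6), for every $J\le r$. Define

$$\Lambda=2000\cdot10^r,\qquad\Gamma=8n^{3/2}\Lambda,\qquad Z=672\,n^{5/2}\Lambda\Gamma\,10^r.$$

All three are $2^{\mathcal O(r)}$. Let $J$ be the largest integer for which $\delta=q^{-J}$ satisfies $\delta\sqrt K\ge Z$. Since $2^{(r-1)^2}<K\le2^{r^2}$, we have $1\le J\le r$ for large $K$, and

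$$Z\le\delta\sqrt K<qZ.$$

Finally, put $\omega=108\delta$.

**The inequalities.** Take two copies of (6), with inputs $x$ and $x+\delta/2$. Let $u$ collect their variables, and let $u^\star(x)$ be the solution from Proposition 2(i). Define $\hat\kappa(u)=\langle1\rangle_J/\delta$ using the first copy and $\hat b(u)=1+4\langle1\rangle_J/\delta$ using the second. At $u^\star(x)$, these equal the loop (10).

The functions $\lambda_j$ are the following:

- the four functions (11), with $\hat b(u),\hat\kappa(u)$ in place of $b,\kappa$;
- the inequalities (6a)–(6c), written as $\lambda_j\le0$ and multiplied by $\Lambda$;
- the inequalities (6d), written in the same way and multiplied by $4n\Lambda$.

Call the last two groups the *wave functions*. All $\lambda_j$ are affine in $x$ for fixed $(w,u)$, and affine in $(w,u)$ for fixed $x$. All are nonpositive at $(b(x),u^\star(x))$.

Use the multiplier $\nu=(\mu_ww,\mu_uu)$, where

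$$\mu_w^2=18\delta\sqrt K,\qquad\mu_u^2=\Gamma/(2\sqrt n).$$

Both factors lie between $1$ and $2^{\mathcal O(r)}$. A step of size $K^{-1/2}$ in $\nu$ is a step of size $6/(K\omega)$ in $w$ and of size $\theta_u=2\sqrt n/(\Gamma\sqrt K)$ in $u$.

Apply Lemma 1 with $\alpha=1$ and $N=19\mu_w+2n\mu_u$. The instance is affine in $x$, modular in $y$, and has scale $2^{\mathcal O(r)}$. It remains to prove $\mathbb EQ\ge2$.

**Bounded iterates.** Suppose a call starts with $w^0\in[0,6]$ and all coordinates of $u^0$ in $[0,2]$. This holds for the first call. Each step changes $w$ by at most $12/K$, so $w^k\le18$.

For any coordinate $u_i$, the functions other than its own inequality (6d) contribute at most $3n\Lambda+864<4n\Lambda$ in absolute value to the subgradient. Thus $u_i$ decreases whenever $u_i>1$, and the subgradient in $u$ has norm at most $\Gamma$. Each step has length at most $\theta_u\Gamma=2\sqrt{n/K}\le1$. All coordinates therefore stay in $[0,2]$. By induction on $k$, we have $\|\nu^k\|_1<N$, and Lemma 1 describes the entire call.

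**Accuracy of the waves.** Fix a query $x$ and the labels generated there. Define $s_1^k,s_2^k$ as in Appendix B.3, and put

$$\Theta_k(x',u):=-\omega\big[(s_1^k+s_2^k)\hat b(u)+s_2^k\hat\kappa(u)\big]+\sum_{j\ \rm wave}y_j^k\lambda_j(x',u),$$

$$\Phi_k(x'):=-\omega\big[(s_1^k+s_2^k)b(x')+s_2^k\kappa(x')\big].$$

The update of $u$ is a projected gradient step on $\Theta_k(x,\cdot)$. By (REG), every $u'$ with coordinates in $[0,1]$ satisfies

$$\frac1K\sum_k\Theta_k(x,u^k)\le\bar\Theta(x,u')+\mathcal E,\qquad\mathcal E:=2\Gamma\sqrt{n/K}.\tag{13}$$

Feasibility of $u^\star$ gives, for every $x'\in U$,

$$\Theta_k(x',u^\star(x'))\le\Phi_k(x').\tag{14}$$

Let $e_k\ge0$ be the largest violation of an unweighted inequality (6) at $(x,u^k)$. The selected wave functions sum to at least $\Lambda e_k$. By Proposition 2(ii), replacing $(\hat b,\hat\kappa)$ by $(b,\kappa)$ changes the other part of $\Theta_k$ by at most $9\omega10^re_k/\delta\le\Lambda e_k/2$. Hence

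$$\Theta_k(x,u^k)\ge\Phi_k(x)+\Lambda e_k/2.\tag{15}$$

Taking $u'=u^\star(x)$ in (13) and using (14) and (15) gives $\bar e\le2\mathcal E/\Lambda$.

The errors $\epsilon_k$ of Lemma 2 therefore have average at most $5\cdot10^r\bar e/\delta\le\mathcal E/(200\delta)$. The choice of $Z$ gives

$$\mathcal E/\delta\le\big(336\,n^2\Lambda10^r\big)^{-1}.\tag{16}$$

For large $K$, Lemma 2 applies at every $x$ with $\xi=\xi_0$. It gives $w^K\in[0,6]$, so the starting conditions hold for all calls. Lemma 3 gives

$$\mathbb E\big[(\omega/6)P\big]\ge\frac\omega{36\delta}=3.\tag{17}$$

**Accuracy of the derivative.** We now compare $Q$ with $(\omega/6)P=\bar\Phi'(x)$. The function $\bar\Theta$ is affine in its first argument. Denote its slope by $\bar\Theta_x(u)$, so that $Q=\bar\Theta_x(\bar u)$. Only (6a) contributes to this slope. It is a linear combination of the symbols, with coefficients of absolute value at most $\Lambda$.

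Set $\tau=\delta/(24n\Lambda)$, and suppose $\mathrm{dist}(x,\frac\delta2\mathbb Z)>\tau$. On $[x-\tau,x+\tau]$, the selectors of $u^\star$ are constant and $b,\kappa$ are affine. For $x'=x\pm\tau$, inequalities (13)–(15) give

$$\bar\Theta(x',u^\star(x'))\le\bar\Phi(x'),\qquad\bar\Theta(x,u^\star(x'))\ge\bar\Phi(x)-\mathcal E.$$

Subtracting, and using both signs, yields

$$|\bar\Theta_x(u^\star(x))-\bar\Phi'(x)|\le\mathcal E/\tau.$$

By Proposition 2(iii), each selector of $\bar u$ differs from its value in $u^\star(x)$ by at most $3\cdot10^r\bar e/\tau$. Together with (16), this gives

$$|Q-(\omega/6)P|\le\frac{\mathcal E}\tau+n\Lambda\,\frac{3\cdot10^r\bar e}\tau\le\frac{7n10^r\mathcal E}\tau\le\frac12.$$

The remaining queries have probability $4\tau/\delta=1/(6n\Lambda)$. At almost all of them,

$$|Q-(\omega/6)P|\le2n\Lambda+972\le3n\Lambda,$$

so they contribute at most $\frac12$ to the expected difference. By (17), $\mathbb EQ\ge2$. Therefore $\mathbb E\widehat G=1-\mathbb EQ\le-1$ at every outer point and from every reachable state. □
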